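# Fully Dynamic $k$-Center Clustering with Recourse via a Single Swap Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Costa, Farokhnejad, Lattanzi and Parotsidis [ICML'25] proved that a $20$-approximate solution to metric $k$-center can be maintained under point insertions and deletions with $O(1)$ recourse and $O(k\log^5 n\log\Delta)$ update time, both amortized and in expectation. We give a short, self-contained proof. Their hierarchy of dynamic maximal independent sets is replaced by one deterministic rule: while the distance from the farthest point to the centers exceeds four times the distance between the two closest centers, that point replaces the younger of the two. A potential argument bounds the number of swaps. The proof also improves the approximation ratio to $12$ and the amortized update time to $O(k\log^3 n)$, and it works against adaptive adversaries.

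## 1 Introduction

The goal of clustering is to summarize a dataset by a few groups of similar items. In the *$k$-center* problem, the dataset is a metric space $(V,d)$ and the summary is a set $S\subseteq V$ of at most $k$ *centers*. Its cost is $\mathrm{cl}(S,V):=\max_{x\in V}d(x,S)$, where $d(x,S)$ is the distance from $x$ to a nearest center.

**The dynamic setting:** Here $V$ changes by *updates*, each of which inserts or deletes one point, and a solution is required after every update. An algorithm is judged by its *approximation ratio*, its *update time*, and its *recourse*, the number of points that enter or leave $S$ per update. We write $n$ for an upper bound on $|V|$, and $\Delta$ for the ratio of the largest to the smallest nonzero distance.

**The state-of-the-art for dynamic $k$-center:** Bateni et al. [BEF+23] obtain a $(2+\epsilon)$-approximation in $\tilde O(k/\epsilon)$ update time, without controlling the recourse. Łącki et al. [ŁHGRJ24] and Forster and Skarlatos [FS25] obtain constant worst-case recourse, with ratios $24$ and $50$ respectively, in update time polynomial in $n$. Bhattacharya et al. [BCFLP25] were the first to get all three measures nearly optimal. Against an oblivious adversary, their main theorem gives a $20$-approximation with high probability, $O(k\log^5 n\log\Delta)$ expected amortized update time and $O(1)$ expected amortized recourse. An appendix lowers the recourse to $8+\epsilon$.

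Their proof rests on several other results. It uses the dynamic maximal independent set (MIS) algorithm of [BDHSS19], the recourse bound for random greedy MIS of [CHK16], and structural lemmas about the sparsifier of [BCLP23]. Grilnberger and Skarlatos [GS26a] later obtained an $O(1)$-approximation with worst-case guarantees against adaptive adversaries. They avoid dynamic MIS, but build on [FS25] and need about fifty further pages. This raises the following question.

> **Q: Does the theorem of [BCFLP25] have a short proof from first principles?**

**Our contribution:** We give such a proof, and it yields better bounds.

**Theorem 1.1 (informal).** *A $12$-approximation to dynamic $k$-center can be maintained with $O(k\log^3 n)$ update time and recourse $8+\epsilon$.*

The proof invokes no earlier result, and its only data structures are lists and balanced search trees. It needs no threshold graphs, no distance scales, and no bound on the recourse caused by rebuilding the sparsifier.

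**Related work:** The study of $k$-center under insertions goes back to the doubling algorithm of [CCFM97]; see [GS26b] for recent progress with low recourse. The first efficient fully dynamic algorithm is due to [CGS18]. The plan of running a linear-time dynamic algorithm on top of a small sparsifier, which both [BCFLP25] and this paper follow, already appears in [FHW21].

### 1.1 Technical Overview

**Obtaining good recourse:** Let $\delta$ be the distance between the two closest of $k$ centers. If all points are within $4\delta$ of the centers, the solution is an $8$-approximation. Otherwise we swap the farthest point in and the younger of the two closest centers out.

To count swaps, the analysis collects the points that no center is responsible for into *loose sets* of diameter at most $4\delta$. An update creates at most two loose sets. A point that is swapped in takes over an entire loose set. The points of a center that is swapped out can be handed to its older neighbor, and they become loose only if that neighbor also leaves. So each swap consumes one loose set, while it takes two swaps to create one.

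**Theorem 1.2.** *Dynamic $k$-center admits a deterministic $8$-approximation algorithm with $O(n\log n)$ amortized update time and amortized recourse at most $6$.*

The corresponding intermediate result of [BCFLP25] has expected worst-case guarantees, which we do not claim. Amortized ones suffice for the main theorem.

**Improving the update time:** We run this algorithm on a sparsifier with $O(k\log^2 n)$ points. The sparsifier is rebuilt only once every $\Theta(k)$ updates. At those times we can afford to discard all $k$ centers and start again.

**Theorem 1.3.** *For every constant $\epsilon\in(0,1]$, dynamic $k$-center admits an algorithm with $O(k\log^3 n)$ amortized update time and amortized recourse at most $8+\epsilon$, whose solution is a $12$-approximation with high probability, even against an adaptive adversary. The time and recourse bounds hold for every outcome of the random choices.*

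**Origin of the ideas:** Adding the farthest point is the rule of Gonzalez [Gon85], and making room by dropping one of two close centers goes back to [CCFM97]. The closest precedent for Section 2 is [FS25]. Their insertion-only algorithm drops the member of a closest pair that comes later in a Gonzalez order. Their fully dynamic algorithm explicitly maintains regular, extended and zombie clusters, which resemble the own sets, marks and loose sets of our analysis. The small diameter of the set of points released by a deletion is also exploited in [ŁHGRJ24]. What we add is the scale-free rule and its amortized analysis.

The sparsifier is the successive sampling of [MP02], maintained lazily as in [BCLP23] and put on the binary-counter schedule of [BS80]. The quantity $\mu$ in its analysis is adapted from [BCFLP25], and the periodic restart comes from their appendix.

### 1.2 Preliminaries and Notations

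We assume that $1\le k<n$, that a distance can be evaluated in constant time, and that $V$ is initially empty (see Remark 3.3 for other starting sets). The adversary may see all past random choices, but the distances of a point to the existing points are fixed when it is inserted. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$ at any given time, for a constant $c$ of our choice.

Let $\mathrm{OPT}_k(V)$ be the optimal cost, and set $d(x,\emptyset):=\infty$. The *diameter* of a set is the largest distance between two of its points, or $0$ if it is empty. Grouping points by their nearest optimal center shows that

$$V \text{ is a union of } k \text{ sets, each of diameter at most } 2\,\mathrm{OPT}_k(V). \tag{1}$$

To bound recourse, it is enough to count removals. Suppose that $V$ has received $I$ insertions and $D$ deletions, so that $D\le I$. If there have been $R$ removals from $S$, then there have been $R+|S|$ additions, and $|S|\le|V|=I-D$. Hence

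$$\text{the total number of changes to } S \text{ is at most } 2R+I-D. \tag{2}$$

## 2 Our Dynamic Algorithm (Theorem 1.2)

We describe the algorithm for a dynamic set $P\subseteq V$, which need not start empty. Theorem 1.2 is the case $P=V$.

### 2.1 The Algorithm `FarthestSwap`

The centers $S\subseteq P$ are kept in a list. New centers are appended at the end, and a center is *younger* than those before it. Let $\delta$ denote the current minimum distance between two distinct centers, with $\delta:=\infty$ if $|S|\le1$.

We start from $S=\emptyset$ and run the loop below. We run it again after every update to $P$, first removing the deleted point from $S$ if it was a center.

> **while** $S\ne P$:
>
> 1. Let $p$ be a point of $P\setminus S$ farthest from $S$.
> 2. **If** $|S|<k$, append $p$ to $S$. *(fill)*
> 3. **Else if** $d(p,S)>4\delta$, take two centers at distance $\delta$, remove the younger one, and append $p$ to $S$. *(swap)*
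> 4. **Else** exit the loop.

### 2.2 Analysis of Our Algorithm

**Approximation ratio:** We compare the cost on $P$ directly with the optimum of $V$.

**Lemma 2.1.** *When the loop ends, $\mathrm{cl}(S,P)\le 8\,\mathrm{OPT}_k(V)$.*

*Proof.* This is trivial if $S=P$. Otherwise $|S|=k$ and $r:=\mathrm{cl}(S,P)=d(p,S)\le4\delta$. The $k+1$ points of $S\cup\{p\}$ are then at pairwise distance at least $r/4$. Two of them lie in the same set of (1), so $r/4\le2\,\mathrm{OPT}_k(V)$. ∎

**Recourse:** The next lemma is the heart of the proof.

**Lemma 2.2.** *From any initial set $P$, a sequence of $I$ insertions and $D$ deletions causes at most $2I+3D$ swaps. In particular, the loop always ends, and there are at most $2I+4D$ removals from $S$.*

*Proof.* Write $B(x,r):=\{y\in P: d(x,y)\le r\}$. For a center $s$, let $g(s)$ be its distance to the set of older centers. Then $g(s)\ge\delta$, and $g(s)$ never decreases while $s$ stays in $S$.

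For the analysis only, we maintain an *own set* $A_s\subseteq P$ for each center $s$, a family of *loose* subsets of $P$, and *marks* on some of the centers. They satisfy three invariants:

- **(a)** Every own set and every loose set has diameter at most $4\delta$.
- **(b)** Every center $s$ satisfies $s\in A_s\subseteq B(s,g(s))$.
- **(c)** Every point of $P$ lies in an own set, in a loose set, or within $2\delta$ of a marked center.

An increase in $\delta$ or in $g(s)$ cannot violate them. Define the potential

$$\Phi:=2\cdot(\text{number of loose sets})+(\text{number of marked centers}).$$

To *release* a marked center $x$ means to unmark it and make $B(x,2\delta)$ a loose set. This preserves the invariants and raises $\Phi$ by $1$.

We can start with $\Phi=0$. This is clear if $P$ is initially empty. Otherwise the first step is a fill with some point $s$, after which $\delta=g(s)=\infty$ and we take $A_s:=P$. Four kinds of event can follow.

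*Insertion of $x$: $\Phi$ rises by $2$.* Make $\{x\}$ a loose set.

*Deletion of $x$: $\Phi$ rises by at most $3$.* If $x$ is a center, make $A_x$ loose, and release $x$ if it is marked. In any case, remove $x$ from all sets. The value $\delta$ does not decrease.

*Fill with $p$: $\Phi$ does not rise.* If $\delta$ is unchanged, put $A_p:=\{p\}$. Otherwise the new $\delta$ is the distance from $p$ to the previous centers. As $p$ was farthest from them, every point of $P$ is now within $\delta$ of a center. Put $A_s:=B(s,\delta)$ for every center $s$, and discard all loose sets and marks. The invariants hold with $\Phi=0$.

*Swap of $p$ for $x$: $\Phi$ drops by at least $1$.* Here $\delta$ denotes the value before the swap. Since $d(p,S)>4\delta$, the swap does not decrease it. By (a) and (b), every point of an own set is within $4\delta$ of a center, so (c) forces $p$ to lie in a loose set. Turn that set into $A_p$, which lowers $\Phi$ by $2$. Invariant (b) holds for $p$, because $A_p$ has diameter at most $4\delta<g(p)$.

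It remains to cover the points for which $x$ was responsible. Some older center $y$ has $d(x,y)=\delta$. Hence $g(x)=\delta$ and $A_x\subseteq B(x,\delta)$.

- If $x$ is unmarked, mark $y$ (unless it is already marked). This covers $A_x$, since $A_x\subseteq B(y,2\delta)$.
- If $x$ is marked, release $x$. The new loose set $B(x,2\delta)$ contains $A_x$.

In both cases $\Phi$ rises by at most $1$, and we can discard $x$ and $A_x$ without violating (c).

Since $\Phi\ge0$, there are at most $2I+3D$ swaps. Each run of the loop makes at most $k$ fills, so it ends. Finally, a center leaves $S$ only through a swap or its own deletion. ∎

**Update time:** A direct implementation is fast enough.

**Lemma 2.3.** *If $|P|\le m$ throughout, where $m\ge2$, the algorithm takes $O(m\log m)$ time at the start, per update to $P$, and per change to $S$.*

*Proof.* Each point of $P$ stores all centers in a balanced search tree, ordered by distance from that point. A change to $S$ costs one operation in each tree. An update to $P$ builds or destroys one tree, of size $|S|\le m$. In each iteration of the loop, we find a farthest point and a closest pair of centers by reading the first two entries of every tree. Every iteration except the last of its run changes $S$. ∎

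*Proof of Theorem 1.2.* Take $P=V$. Lemma 2.1 gives the approximation ratio. By Lemma 2.2 and (2), the number of changes to $S$ is at most $5I+7D\le6(I+D)$. Lemma 2.3 with $m=n$ then gives the update time. ∎

## 3 Improving the Update Time (Theorem 1.3)

Section 3.1 states what we need from the sparsifier, Section 3.2 deduces the main theorem, and Section 3.3 gives the construction.

### 3.1 Dynamic Sparsification

**Lemma 3.1.** *For every integer $L\ge k$, there is an algorithm `Sparsifier` with $O(k\log^2n)$ amortized update time that maintains a set $U\subseteq V$ such that:*

1. *$|U|=O(L+k\log^2 n)$.*
2. *$\mathrm{cl}(U,V)\le4\,\mathrm{OPT}_k(V)$ w.h.p.*
3. *An insertion into $V$ adds one point to $U$. A deletion from $V$ removes at most one point from $U$ and then adds at most one. The only other changes occur in a* rebuild *after every $L$-th update, which may alter $U$ arbitrarily.*

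*All guarantees except the second hold for every outcome of the random choices.*

### 3.2 Proof of Theorem 1.3

Run `Sparsifier` with $L:=\lceil2k/\epsilon\rceil$, and run `FarthestSwap` on $P=U$. After each rebuild, remove all centers and start `FarthestSwap` afresh on the new set $U$.

**Approximation ratio:** By the triangle inequality and Lemmas 3.1 and 2.1, w.h.p.

$$\mathrm{cl}(S,V)\le\mathrm{cl}(U,V)+\mathrm{cl}(S,U)\le(4+8)\,\mathrm{OPT}_k(V).$$

**Recourse:** Consider the first $T=I+D$ updates, of which $I$ are insertions and $D$ are deletions. Together, the runs of `FarthestSwap` receive at most $I+D$ insertions and $D$ deletions. The restarts remove at most $kT/L\le\epsilon T/2$ centers. Applying Lemma 2.2 to each run, the total number of removals is

$$R\le2(I+D)+4D+\epsilon T/2.$$

By (2) and $D\le I$, the number of changes to $S$ is at most $5I+11D+\epsilon T\le(8+\epsilon)T$.

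**Update time:** This count includes all intermediate changes to $S$, among them the fills after a restart. So there are $O(T)$ starts, updates to $P$ and changes to $S$ altogether. We have $|U|\le n$ and $|U|=O(k\log^2n)$, so each of them costs $O(k\log^3n)$ time by Lemma 2.3. `Sparsifier` adds $O(Tk\log^2n)$ time in total. ∎

### 3.3 The Algorithm `Sparsifier` (Proof of Lemma 3.1)

The algorithm partitions $V$ into a set $F$ of *free* points and a family of nonempty *clusters*. Each cluster has a *level* $i\ge0$, and an arbitrary one of its points serves as its *representative*. The set $U$ consists of the free points and the representatives. Let $L_i:=2^iL$ and $q:=\lceil5(c+2)k\ln n\rceil$.

*Insertion:* The new point becomes free.

*Deletion:* The point leaves $F$ or its cluster. If it was a representative, another point of the cluster takes over, unless the cluster is now empty and disappears.

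*Rebuild:* After the $t$-th update, if $L$ divides $t$, let $j$ be the largest index such that $L_j$ divides $t$. Dissolve all clusters of level at most $j$, making their points free. Then call `Cover`$(i)$ for $i=j,j-1,\dots,0$.

> `Cover`$(i)$: If $|F|\le2L_i$, do nothing. Otherwise, sample $q$ points of $F$ independently and uniformly. The $2L_i$ points of $F$ farthest from the sample stay free. Group the other points of $F$ by their nearest sampled point, and make these groups the clusters of level $i$. Break all ties arbitrarily.

Property 3 of Lemma 3.1 is immediate. Note that `Cover`$(i)$ is called exactly at the positive multiples of $L_i$, and that all clusters of level $i$ come from its latest call. A call creates clusters only if $2L_i<n$, so at most $\log_2n$ levels are ever used.

**Claim 3.2.** *Whenever `Cover`$(i)$ is called, $|F|\le5L_i$.*

*Proof.* Consider the end of the latest call to `Cover`$(i+1)$, or the start of the algorithm if there was no such call. This was either $0$ or $L_i$ updates ago. At that moment there were at most $2L_{i+1}=4L_i$ free points, and all clusters had level greater than $i$. None of those clusters has been dissolved since. Hence every point that is free now was free then, or is one of the at most $L_i$ points inserted since. ∎

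**Size:** The latest call to `Cover`$(0)$, or the start of the algorithm, left at most $2L$ free points, and at most $L$ points have been inserted since. Each level has at most $q$ clusters. Thus $|U|\le3L+q\log_2n$, which is Property 1.

**Approximation ratio:** Fix a time and a level $i$, and consider the latest call to `Cover`$(i)$. We may assume that this call exists and created clusters. Let $W$ be the set of free points when it began. Let $\mu$ be the least number such that some $k$ subsets of $W$, each of diameter at most $\mu$, cover all but at most $L_i$ points of $W$. Fewer than $L_i$ points of $W$ have been deleted since the call. Intersecting the sets of (1) with $W$ therefore shows that, whatever the updates were, the current set $V$ satisfies

$$\mu\le2\,\mathrm{OPT}_k(V).$$

Fix $k$ subsets attaining $\mu$. They depend only on $W$, so they are determined before the sample is drawn. Call one of them *large* if it has at least $L_i/k$ points. The others contain at most $L_i$ points in total. By Claim 3.2, the sample misses a given large subset with probability at most

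$$\Bigl(1-\frac1{5k}\Bigr)^{q}\le n^{-(c+2)}.$$

Suppose that the sample meets every large subset. Then at most $2L_i$ points of $W$ are farther than $\mu$ from the sample, and all of these stay free. Each cluster of level $i$ thus lies within distance $\mu$ of one sampled point, and has diameter at most $2\mu\le4\,\mathrm{OPT}_k(V)$. Later deletions cannot increase this diameter.

Take a union bound over at most $k\log_2n\le n^2$ large subsets across all levels. With probability at least $1-n^{-c}$, every point of $V$ is free or within $4\,\mathrm{OPT}_k(V)$ of the representative of its cluster. This is Property 2.

**Update time:** With $F$ and the clusters stored as doubly linked lists, an insertion or deletion takes constant time once the point is located, which takes $O(\log n)$ time. By Claim 3.2, a call to `Cover`$(i)$ that creates clusters takes $O(qL_i)$ time to compute distances and sort. This also pays for dissolving those clusters later. Such a call occurs at most once per $L_i$ updates, so each of the at most $\log_2n$ levels in use costs $O(q)$ amortized time. The calls that do nothing take constant time each, and there are at most $\sum_iT/L_i\le2T$ of them in $T$ updates. The amortized update time is therefore $O(q\log n)=O(k\log^2n)$. This completes the proof of Lemma 3.1. ∎

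**Remark 3.3.** If $V$ is initially nonempty, make all its points free, call `Cover`$(i)$ for $i=\lceil\log_2n\rceil,\dots,0$, and start `FarthestSwap` on $U$. This preprocessing takes $O(nk\log n)$ time. Claim 3.2 is trivial for $i\ge\lceil\log_2 n\rceil$ and has the same proof for smaller $i$. The only other change is that (2) is replaced by the bound $2R+k$, and $D\le I$ may fail. The total recourse of $T$ updates, including the initial solution, is then at most $(12+\epsilon)T+k$.

## Conclusions and Future Work

One swap rule, run on a periodically resampled subset of the points, gives a constant approximation for fully dynamic $k$-center with constant amortized recourse and $\tilde O(k)$ amortized update time. It would be interesting to find an equally short proof of the worst-case guarantees of [GS26a], and to determine the best approximation ratio compatible with constant recourse.
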